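# Leaving a Plateau of the Matrix Multiplication Flip Graph over $\mathbb F_2$ Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized flips look ahead for rank reductions among summands that share a factor. We ask whether look-ahead can be made complete: given a scheme for $n\times n$ matrix multiplication over $\mathbb F_2$, can one efficiently decide whether some sequence of flips lowers its rank? We prove that, with $n$ part of the input, this problem is PSPACE-complete, even for schemes of rank $O(n^{\log_2 7})$. It stays PSPACE-complete when plus edges may raise the rank by an efficiently computable budget $h\le n^{2-\varepsilon}$, now for schemes of rank $O((h+1)^4n^{\log_2 7})$. For large $n$, we also construct schemes that flips improve only after $2^{\Omega(n^2)}$ steps, although $O(1)$ plus edges and $O(n^4)$ flips suffice. Finally, for every fixed budget, there are non-optimal schemes within $O(n\log n)$ of the optimal rank that cannot be improved within that budget. All results are asymptotic and worst-case.

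## 1 Introduction

A walk on the matrix multiplication flip graph spends most of its time among schemes of equal rank. When no improvement comes, the search must guess whether its plateau has an exit that it has not yet found, or no exit at all.

Medley, Gokul, Luu, and Manolios [15] remove some of this guesswork with generalized flips. Among summands that share one factor, the best available reduction is given by a matrix rank, so it can be computed without walking to it. We ask whether a comparable test exists for a whole plateau.

We show that, unless P = PSPACE, it does not. The idea is to write most of the matrix multiplication tensor with summands that a search can barely disturb, and to let the remaining summands simulate a computation. This gives three results, all over $\mathbb F_2$.

1. Deciding whether flips can lower the rank of a given scheme is PSPACE-complete. The same holds when the path may climb by $h\le n^{2-\varepsilon}$ (Theorem 4.1). For $h\le n^{0.04}$ and large $n$, the hard schemes use fewer multiplications than the naive algorithm.

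2. There are schemes that flips can improve, but for which every improving path that climbs by at most $h$ has length $2^{\Omega(n^2/(h+1))}$, even with generalized flips. With $O(h+1)$ plus edges, polynomial length suffices (Theorem 5.1).

3. There are non-optimal schemes within $O((h+1)^4n\log n)$ of the optimal rank from which every improving path climbs by more than $h$ (Theorem 5.2).

The last two results use no complexity assumption. They require $h+1$ to be at most a small constant times $n^2/\log n$.

Section 3 fixes notation. Section 4 constructs the hard schemes, and Section 5 derives the other two results.

## 2 Related Work

Kauers and Moosbauer [11] introduced the flip graph and exhibited isolated vertices in it. Arai, Ichikawa, and Hukushima [2] added plus transitions. They distinguished states from which no reduction is reachable from states where a random walk merely fails to find one. Theorem 4.1 shows that recognizing the first kind is PSPACE-complete.

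Medley et al. [15] proved strong connectivity over $\mathbb F_2$ using flip and plus edges, and Koyfman [12] extended connectivity to tensors of higher order. Koyfman points out that a connecting path may exceed the climb budget of an actual search. For polynomial multiplication over large fields, Chen and Kauers [5] found paths of polynomial length from the standard scheme to an optimal one.

The closest lower bounds we know are those of Agarwal [1], who certifies how many summands must change before particular $4\times4$ schemes over $\mathbb C$ can be shortened. These bounds concern the endpoints of a path and leave reachability open. Håstad [8] proved that tensor rank over finite fields is NP-complete. In our instances the tensor is always matrix multiplication, and a shorter scheme always exists.

Our proof borrows several ideas. We reduce from the connectivity problem of Gopalan, Kolaitis, Maneva, and Papadimitriou [7], made robust by copying variables along an expander (compare Ohsaka [16]). Encoding free matrix entries as rank-one slices follows Håstad [8] and Derksen [6]. Lemma 4.2 uses the substitution method as in work on direct sums [4, 10], and is a quantitative relative of the uniqueness theorems of Kruskal [13] and Lovitz and Petrov [14]. Lemma 4.4 adapts polynomial secret sharing [3, 17].

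## 3 Preliminaries

All spaces are over $\mathbb F_2$, and logarithms are base two. The symbols $\uplus$ and $\setminus$ denote multiset union and difference.

### 3.1 Schemes and moves

Let $V=\mathbb F_2^{n\times n}$ with $n\ge2$, and let
$$\mathcal M^{(n)}=\sum_{i,j,k}E_{ij}\otimes E_{jk}\otimes E_{ik}\in V^{\otimes3}.$$
A *decomposition* of a tensor $T$ is a multiset $W$ of nonzero rank-one tensors whose sum $\Sigma W$ is $T$. The least possible size is the tensor rank $R(T)$. A *scheme* is a decomposition $S$ of $\mathcal M^{(n)}$, and its *rank* is $|S|$.

**Definition 3.1 (Edges [15]).** A *flip* replaces $a\otimes b\otimes c$ and $a\otimes b'\otimes c'$ by
$$a\otimes b\otimes(c+c')\quad\text{and}\quad a\otimes(b+b')\otimes c'.$$
A *plus* replaces $a'\otimes b\otimes c$ by $(a'+a)\otimes b\otimes c$ and $a\otimes b\otimes c$, where $a$ is the first factor of another summand. Both apply in all three positions, and zero summands are deleted.

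Our lower bounds allow two more general moves.

- A *local move* removes at most three summands and inserts at most three with the same sum. Flips, pluses, and their reverses are local moves, as is the plus transition of [2].
- A *regrouping* replaces some summands that share a factor by any summands with that factor and the same sum. The generalized flips of [15] and the reductions of [2, 11] are regroupings.

The following fact is standard; see [11, 12].

**Lemma 3.2.** *Let $G$ consist of $N$ summands sharing a factor. Let $G'$ be a smallest multiset of summands with that factor and the same sum. Then $O(N^2)$ flips turn $G$ into $G'$.*

*Proof.* Write the summands as $a\otimes b_i\otimes c_i$. If some $b_j$ is a sum of other $b_i$, use flips to add those to $b_j$ one at a time. A summand vanishes within $N$ flips. The same applies to the $c_i$. After $O(N^2)$ flips, both families are independent.

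The $b_i$ now form a basis of the column space of $\sum_i b_i\otimes c_i$, and this basis determines the $c_i$. Flips perform all elementary additions on the basis. Gaussian elimination therefore reaches any other basis, including that of $G'$, in $O(N^2)$ flips. ∎

In particular, flips can make any nonzero vector of the column space one of the $b_i$, or any nonzero vector of the row space one of the $c_i$.

### 3.2 Escapes

**Definition 3.3.** An *escape* from $S$ is a path $S=S_0,\dots,S_L$ of flip and plus edges with $|S_L|<|S|$. Its *climb* is $\max_i|S_i|-|S|$. An *extended escape* may use any local moves and regroupings.

For a function $h$, the problem $\mathrm{Escape}_h$ takes $n$ and a scheme $S$, listed as triples of matrices, and asks whether $S$ has an escape of climb at most $h(n)$. Thus $\mathrm{Escape}_0$ asks whether flips alone can lower the rank.

**Observation 3.4.** A regrouping between schemes of rank at most $r$ can be replaced by $O(r^2)$ local moves through schemes of rank at most $r$. Indeed, Lemma 3.2 leads from both ends to a common scheme by flips, and flips never raise the rank.

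## 4 Hardness Proof

**Theorem 4.1.** *Fix $0<\varepsilon<2$ and an integer function $h$, computable in time polynomial in $n$, with $0\le h(n)\le n^{2-\varepsilon}$. Then $\mathrm{Escape}_h$ is PSPACE-complete. Moreover, among schemes of rank $O((h(n)+1)^4n^{\log_27})$, it is PSPACE-hard to distinguish*

- *those that have an escape made of flips, from*
- *those that have no extended escape of climb at most $h(n)$.*

The *solution graph* of a 3-CNF formula $\varphi$ is the subgraph of the hypercube induced by its satisfying assignments. Given $\varphi$ and two satisfying assignments $\sigma,\tau$, deciding whether they are connected in this graph is PSPACE-complete [7].

Let $m$ be the number of variables of $\varphi$, and let $|\varphi|$ be the number of variables plus clauses. We assume that every clause has three distinct variables. Short clauses can be padded with two new variables in all sign patterns, with the new variables set to zero in $\sigma$ and $\tau$. This preserves the distance between $\sigma$ and $\tau$.

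### 4.1 Summands that stay in place

Fix a subspace $V_0\subseteq V$. A set $Z$ of rank-one tensors is *$t$-independent* if, in each of the three positions, the factors of any $t$ or fewer members are linearly independent modulo $V_0$.

The first lemma says that a nearly minimal decomposition must contain almost all of an independent set of summands.

**Lemma 4.2.** *Let $E\in V_0^{\otimes3}$, and let $Y=\{a_i\otimes b_i\otimes c_i:i\in[k]\}$ be $k$-independent. If $W$ decomposes $E+\Sigma Y$ and $|W|=R(E)+k+g$, then $g\ge 0$ and $|Y\setminus W|\le6g$.*

*Proof.* Write $w\in W$ as $A_w\otimes B_w\otimes C_w$. Choose complements $V_A,V_B,V_C\supseteq V_0$ of the spans of the $a_i$, the $b_i$, and the $c_i$. Let $a_i^*$ be the functionals dual to the $a_i$ that vanish on $V_A$.

Apply $\sum_i a_i^*$ in the first position, and reduce the other positions modulo $V_B$ and $V_C$. This writes an invertible $k\times k$ matrix as a sum of images of some $B_w\otimes C_w$. By the Cauchy–Binet formula, there is $I\subseteq W$ of size $k$ whose $B_w$ form a basis modulo $V_B$ and whose $C_w$ form a basis modulo $V_C$.

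Suppose that $g'\ge0$ summands outside $I$ have third factors independent modulo $V_C$. Choose three linear maps that are the identity on $V_A$, $V_B$, and $V_C$, respectively. Let the first kill all $a_i$, the second kill $B_w$ for $w\in I$, and the third kill those $g'$ factors. Together they send $E+\Sigma Y$ to $E$ and kill at least $k+g'$ summands of $W$. Hence $g'\le g$. The same argument applies with the second and third positions exchanged.

Let a bar denote reduction modulo $V_B+\operatorname{span}\{B_w:w\in W\setminus I\}$. The quotient has dimension at least $k-g$, it is spanned by the $\bar b_i$, and
$$\sum_{w\in I}A_w\otimes\bar B_w\otimes C_w=\sum_{i=1}^k a_i\otimes\bar b_i\otimes c_i.\tag{1}$$
Call $i$ *$B$-good* if $\bar b_i$ is nonzero and differs from every other $\bar b_j$. The $\bar b_i$ take at least $k-g$ distinct nonzero values, so at least $k-2g$ indices are $B$-good.

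Let $i$ be $B$-good, and suppose $w\in I$ has $a_i^*(A_w)=1$ and $\bar B_w\ne0$. The third factors on the left of (1) are independent, so
$$A_w\otimes\bar B_w=\sum_j\gamma_j\,a_j\otimes\bar b_j$$
for some scalars $\gamma_j$. Thus $A_w$ lies in the span of the $a_j$, and $\bar B_w=\bar b_j$ whenever $a_j^*(A_w)=1$. Since $i$ is $B$-good, this forces $A_w=a_i$.

Put $I_i=\{w\in I:A_w=a_i\}$. For $B$-good $i$, applying $a_i^*$ to (1) now gives
$$\sum_{w\in I_i}\bar B_w\otimes C_w=\bar b_i\otimes c_i\ne0.$$
So $I_i$ is nonempty, and if $I_i=\{w\}$ then $C_w=c_i$. Symmetrically, at least $k-2g$ indices are *$C$-good*, and for these $I_i=\{w\}$ implies $B_w=b_i$.

The $I_i$ are disjoint parts of $I$, and at least $k-2g$ of them are nonempty. Hence at most $2g$ have more than one element. All but $6g$ indices are therefore $B$-good, $C$-good, and have $|I_i|=1$. For each of these, $a_i\otimes b_i\otimes c_i\in W$. ∎

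**Lemma 4.3.** *Let $E\in V_0^{\otimes3}$, and let $Z$ be $(6g+3)$-independent. Let $S_0,S_1,\dots$ be decompositions of $E+\Sigma Z$ joined by local moves. Suppose that $Z\subseteq S_0$ and that*
$$g_i:=|S_i|-|Z|-R(E)\le g$$
*for all $i$. Then $g_i\ge0$ and $|Z\setminus S_i|\le6g_i$ for all $i$.*

*Proof.* Let $Y=Z\setminus S_i$. This set is empty for $i=0$. For $i>0$, it has size at most $6g+3$ by induction, because a local move removes at most three summands. The multiset $W=S_i\setminus Z$ decomposes $E+\Sigma Y$, has size $R(E)+|Y|+g_i$, and contains no member of $Y$. Apply Lemma 4.2. ∎

We next construct independent sets with a prescribed sum. Given $t\ge2$, put
$$\nu=\lceil10\log n\rceil,\qquad s=\lceil\sqrt{4\nu t}\,\rceil,$$
and assume $s\le n/2$. The *corner* of a matrix is its top-left $s\times s$ block. From now on, $V_0$ is the space of matrices that vanish on the corner.

**Lemma 4.4.** *Let $Q$ be a nonempty multiset of at most $n^{10}$ rank-one tensors, each factor of which has at most one nonzero entry in the corner. In time polynomial in $n$, one can construct a $t$-independent set $Z$ with*
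$$\Sigma Z=\Sigma Q\quad\text{and}\quad|Q|<|Z|\le16t^3|Q|.$$

*Proof.* Choose $k$ with $t<2^k\le2t$, and put $\mu=3k+1$. Since $t\le n^2$, we have $2^\mu\le16t^3\le2^\nu$.

Identify the field $\mathbb K$ of order $2^{2\nu}$ with $\mathbb F_{2^\nu}^2$ as an $\mathbb F_2$-space. Fix a $\mu$-dimensional subspace $P\subseteq\mathbb F_{2^\nu}$ and distinct elements $\lambda_q\in\mathbb F_{2^\nu}$, one for each occurrence $q$ in $Q$. The subspaces
$$P_q=\{(p,\lambda_qp):p\in P\}\subseteq\mathbb K$$
meet pairwise only in zero.

For $\xi\in\mathbb K$, let $\eta(\xi)\in\mathbb K^{2t}$ list the values of the polynomial $\sum_{e=1}^t\xi^eX^{e-1}$ at $2t$ fixed distinct points of $\mathbb K$. Store its $4\nu t$ bits in the corner, so that $\eta(\xi)\in V$. Replace each $q=a\otimes b\otimes c$ by the summands
$$(a+\eta(\xi))\otimes(b+\eta(\xi))\otimes(c+\eta(\xi)),\qquad\xi\in P_q\setminus\{0\},\tag{2}$$
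and let $Z$ consist of all of them.

Each $\xi^e$ with $e\le t$ is a product of at most $k$ of the $\mathbb F_2$-linear functions $\xi^{2^j}$. Every coordinate of (2) is therefore a polynomial of degree at most $3k<\mu$ on $P_q$, and so sums to zero over $P_q$. The term at $\xi=0$ is $q$, so the other terms sum to $q$.

For independence, take between $1$ and $t$ members of $Z$. Their parameters $\xi$ are distinct and nonzero. By the Vandermonde determinant, their vectors $(\xi,\dots,\xi^t)$ have nonzero sum. The sum of their $\eta(\xi)$ thus lists the values of a nonzero polynomial of degree less than $t$, and it has at least $t+1$ nonzero bits. In any one position, the original factors change at most $t$ corner entries. The sum of the new factors is therefore outside $V_0$.

In particular, the members of $Z$ are nonzero and distinct, so $|Z|=(2^\mu-1)|Q|$. The fields have polynomial size and can be constructed by exhaustive search. ∎

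Let $Q_1$ be the set of naive summands $E_{ij}\otimes E_{jk}\otimes E_{ik}$ that have a factor in the corner. Such a summand has at least two of $i,j,k$ at most $s$. Hence
$$\mathcal M^{(n)}=\mathcal M_0+\Sigma Q_1,\qquad|Q_1|\le3s^2n=O(tn\log n),\tag{3}$$
where $\mathcal M_0$ is the coordinate projection of $\mathcal M^{(n)}$ to $V_0^{\otimes3}$.

### 4.2 Storing variables in a decomposition

A *bilinear system* has row variables $x_u$ and column variables $y_v$, each a vector of zero or more bits. It specifies a matrix with entries
$$\Delta_{uv}=x_u^{\mathsf T}(H_{uv}y_v+F_{uv})+G_{uv},$$
where $H,F,G$ are constant. Write $z\in\mathbb F_2^J$ for the list of all bits, where $J\ge1$. Let $\operatorname{dist}(z,z')$ count the variables on which two assignments differ.

Let $X$ and $Y$ be block diagonal, with blocks $x_u^{\mathsf T}$ and $y_v$ respectively. Then $\Delta(z)=X(HY+F)+G$. Define
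$$\Lambda(z)=\begin{pmatrix}X&0&G\\ I&H&F\\0&I&Y\end{pmatrix}.$$
The two identity blocks have total size $J$, and distinct variables occupy disjoint rows and columns. Therefore
$$\operatorname{rank}\Lambda(z)=J+\operatorname{rank}\Delta(z),\qquad
\operatorname{rank}(\Lambda(z)+\Lambda(z'))=\operatorname{dist}(z,z').\tag{4}$$

Write $\Lambda(z)=\Lambda(0)+\sum_jz_jN_j$, where the $N_j$ are distinct matrix units. For independent vectors $a_0,\dots,a_J$, put
$$T=a_0\otimes\Lambda(0)+\sum_{j=1}^Ja_j\otimes N_j.$$
Each assignment $z$ gives a decomposition $D_z$ of $T$. It consists of the $J$ summands $(a_j+z_ja_0)\otimes N_j$, together with $a_0$ tensored with a fixed shortest decomposition of $\Lambda(z)$. By (4),
$$|D_z|=2J+\operatorname{rank}\Delta(z).$$

**Lemma 4.5.** *If $\operatorname{dist}(z,z')=1$, then $O(|D_z|^2)$ flips and at most one plus lead from $D_z$ to $D_{z'}$. No plus is needed if $\operatorname{rank}\Delta(z')\le\operatorname{rank}\Delta(z)$.*

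*Proof.* Write $\Lambda(z')=\Lambda(z)+b\otimes c$. Suppose a row variable changes; the column case is symmetric. The summands belonging to its bits share the factor $b$. Their first factors are independent, and their third factors form a basis of a space containing $c$. By Lemma 3.2, flips among them produce a summand $a'\otimes b\otimes c$.

If the rank does not increase, then $b$ is in the column space of $\Lambda(z)$ or $c$ is in its row space. In the first case, use Lemma 3.2 on the summands sharing $a_0$ to produce some $a_0\otimes b\otimes c''$. Flip it with $a'\otimes b\otimes c$ to obtain
$$a_0\otimes b\otimes(c''+c)\quad\text{and}\quad(a'+a_0)\otimes b\otimes c.$$
In the second case, make the corresponding flip on the shared factor $c$. If the rank increases, use a plus to split $a'\otimes b\otimes c$ into $a_0\otimes b\otimes c$ and $(a'+a_0)\otimes b\otimes c$.

In every case, $a_0\otimes b\otimes c$ has been added to the sum of each of the two groups. They now have the same sums as the corresponding groups of $D_{z'}$, which are as small as possible. Apply Lemma 3.2 to each. ∎

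A path need not keep to decompositions of the form $D_z$. Nevertheless, we can read an assignment from every decomposition along it.

**Lemma 4.6.** *We have $R(T)\ge2J$. Further, let $W_0=D_{z^0},W_1,\dots,W_L$ be decompositions of $T$ in the three spaces used to define it. Suppose that $|W_i|\le2J+g$ and $|W_i\setminus W_{i+1}|\le6$ throughout. Then there are assignments $z^1,\dots,z^L$ with*
$$\operatorname{rank}\Delta(z^i)\le|W_i|-2J,\qquad\operatorname{dist}(z^i,z^{i+1})\le2(g+6).$$

*Proof.* Let $W$ decompose $T$. Its first factors span $\langle a_0,\dots,a_J\rangle/\langle a_0\rangle$. Otherwise a nonzero functional vanishing on them and on $a_0$ would give a linear dependence among the $N_j$.

Call $J$ summands a *frame* if their first factors form a basis of this quotient. A frame determines a unique functional $\alpha$ that vanishes on those factors and has $\alpha(a_0)=1$. Set $z_j=\alpha(a_j)$. Applying $\alpha$ to $T$ gives
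$$\Lambda(z)=\sum_{w\in W:\ \alpha(A_w)=1}B_w\otimes C_w.\tag{5}$$
The sum has at most $|W|-J$ terms. By (4), $\operatorname{rank}\Delta(z)\le|W|-2J$, and in particular $|W|\ge2J$.

Start with the frame $\{(a_j+z^0_ja_0)\otimes N_j\}$ of $W_0$, which gives $z^0$. At least $J-6$ members of the frame of $W_i$ survive in $W_{i+1}$. Extend them to a frame of $W_{i+1}$, and let it define $\alpha_{i+1}$ and $z^{i+1}$.

Both $\alpha_i$ and $\alpha_{i+1}$ vanish on the surviving members, and $W_{i+1}$ has at most $J+g+6$ other summands. Equation (5) holds in $W_{i+1}$ for both functionals. Since $\operatorname{rank}\Lambda\ge J$, each functional is $1$ on at least $J$ of these other summands. They therefore disagree on at most $2(g+6)$ summands. Adding the two instances of (5) and using (4) gives the distance bound. ∎

### 4.3 From formulas to bilinear systems

The assignments in Lemma 4.6 may have nonzero $\Delta$ and may change several variables at once. The encoding of $\varphi$ must tolerate both.

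**Lemma 4.7.** *Given $\varphi,\sigma,\tau$ and $g\ge1$, one can construct, in time polynomial in $g|\varphi|$, a bilinear system with $O(g|\varphi|)$ variables of at most three bits each. It comes with an assignment $z^0$ satisfying $\operatorname{rank}\Delta(z^0)=1$ and has the following properties.*

1. *Some assignment has $\Delta=0$. If $\sigma$ and $\tau$ are connected, such an assignment can be reached from $z^0$ by changing one variable at a time, without increasing $\operatorname{rank}\Delta$.*
2. *Suppose $z^0,\dots,z^L$ all have $\operatorname{rank}\Delta\le g$, consecutive distances are at most $4g$, and $\Delta(z^L)=0$. Then $\sigma$ and $\tau$ are at distance at most $mL$ in the solution graph.*

*Proof.* Let $K$ be the least square with $K\ge48g$. The Margulis–Gabber–Galil graph on $K$ vertices is explicit and 8-regular, with nontrivial eigenvalues of absolute value at most $5\sqrt2$ [9, Section 8]. Let $\Gamma$ be its 20th power. Since $(5\sqrt2/8)^{20}<1/10$, the expander mixing lemma shows that any two vertex sets of size at least $K/10$ are joined by an edge of $\Gamma$.

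It follows that any sets $U_1,U_2,U_3$ of size at least $K/4$ contain a walk $(i_1,i_2,i_3)$ with $i_j\in U_j$. Indeed, fewer than $K/10$ vertices lack a neighbor in $U_1$, and likewise for $U_3$, so some vertex of $U_2$ has both.

*The system.* Make $K$ copies $p_{v,i}$ of each variable $v$ of $\varphi$. For each clause on $v_1,v_2,v_3$ and each walk $(i_1,i_2,i_3)$, make a copy $\kappa$ of the clause on $p_{v_1,i_1},p_{v_2,i_2},p_{v_3,i_3}$. Each clause has $O(K)$ copies.

The column variables are the bits $p_{v,i}$, a vector $y_\kappa\in\mathbb F_2^3$ for each $\kappa$, and a variable $y_*$ with no bits. The row variables are a vector $x_\kappa\in\mathbb F_2^3$ for each $\kappa$ and a bit $x_*$. All entries of $\Delta$ are zero except the following.

| Row | Column | Entry |
|---|---|---|
| $x_\kappa$ | $y_\kappa$ | $x_\kappa^{\mathsf T}y_\kappa+1$ |
| $x_\kappa$ | the $j$th variable of $\kappa$ | $x_{\kappa,j}\,(1+\text{value of the $j$th literal})$ |
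| $x_*$ | $p_{v,i}$ | $x_*(p_{v,i}+\tau_v)$ |
| $x_*$ | $y_*$ | $x_*+1$ |

If row $x_\kappa$ is zero, then $x_\kappa\neq0$ and its support consists of true literals, so $\kappa$ is satisfied. If row $x_*$ is zero, then $p_{v,i}=\tau_v$ for all $v,i$.

Say that $\kappa$ *points to* literal $j$ if $x_\kappa=y_\kappa=e_j$. In $z^0$, set $p_{v,i}=\sigma_v$ and $x_*=0$, and let every clause copy point to a true literal. Only row $x_*$ is nonzero. The same recipe with $\tau$ and $x_*=1$ gives $\Delta=0$.

*Property 1.* A pointer can move between true literals $j\ne j'$ while its row stays zero: set $y_\kappa=e_j+e_{j'}$, then $x_\kappa=e_{j'}$, then $y_\kappa=e_{j'}$.

Consider an edge of the solution graph that changes $v$. Every clause has a true literal on a variable other than $v$. Move all pointers to such literals, and then change the copies of $v$ one at a time. This leaves $\Delta$ unchanged. On reaching $\tau$, set $x_*=1$.

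*Property 2.* For an assignment $z$, let $\operatorname{Box}(z)$ be the set of $\beta\in\mathbb F_2^m$ such that, for every $v$, at least $K/3$ copies of $v$ have value $\beta_v$. This is a nonempty subcube. We claim that all its members satisfy $\varphi$ when $\operatorname{rank}\Delta(z)\le g$.

Each clause row has at most four nonzero entries, and at most $g$ of these rows span the rest. All their nonzero entries therefore lie in a set of at most $4g$ columns. Mark $p_{v,i}$ if its column is in this set. For each column $y_\kappa$ in the set, also mark the first variable of $\kappa$. At most $4g\le K/12$ copies are marked. A clause copy with no marked variable has a zero row, so it is satisfied.

Now take $\beta\in\operatorname{Box}(z)$ and a clause of $\varphi$. Each of its variables has at least $K/4$ unmarked copies that agree with $\beta$. Some copy of the clause uses only such variables, by the property of $\Gamma$. Hence $\beta$ satisfies the clause, proving the claim.

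Since $4g\le K/6$, a majority assignment of $z^i$ lies in both $\operatorname{Box}(z^i)$ and $\operatorname{Box}(z^{i+1})$. The first box is $\{\sigma\}$, the last is $\{\tau\}$, and each has diameter at most $m$. This gives the required path. ∎

### 4.4 Assembling the scheme

**Lemma 4.8.** *There is a constant $C_0$ such that, given $\varphi,\sigma,\tau,n$ and $h\ge0$ with*
$$n^2\ge C_0(h+1)(|\varphi|+\log n),$$
*one can construct in time polynomial in $n$ a scheme $S$ of rank $O((h+1)^4n^{\log_27})$ with the following properties.*

1. *If $\sigma$ and $\tau$ are connected, then $S$ has an escape made of flips.*
2. *If $S$ has an extended escape of climb at most $h$ made of $L$ local moves, then $\sigma$ and $\tau$ are at distance at most $mL$.*

*Proof.* Put $t=6(h+1)+3$ and $g=13(h+1)$. Apply Lemma 4.7, and let $T$ be the tensor of the resulting system. Lemma 4.6 and the assignment with $\Delta=0$ give $R(T)=2J$.

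For large $C_0$, the corner has side $s\le n/2$, and each of the three spaces of $T$ has dimension at most $n^2/2$. Embed these spaces in $V_0$.

Let $Q_0$ be a decomposition of $\mathcal M_0$ of size $O(n^{\log_27})$. It is obtained by padding $n$ to a power of two and projecting Strassen's recursive scheme [18] to $V_0^{\otimes3}$. Apply Lemma 4.4 to $Q_0\uplus Q_1\uplus D_{z^0}$, whose factors all lie in $V_0$ or are matrix units. By (3), this gives a $t$-independent set $Z$ with sum $\mathcal M^{(n)}+T$ and size $O(t^4n^{\log_27})$. Define
$$S=Z\uplus D_{z^0}.$$
This is a scheme of rank $|Z|+2J+1$. Property 1 follows from Lemmas 4.7 and 4.5, using flips that leave $Z$ untouched.

For property 2, let $S_0,\dots,S_L$ be the escape. Apply Lemma 4.3 with $E=T$ and with $h+1$ as the bound on $g_i$. It gives $|Z\setminus S_i|\le6(h+1)$. Since $g_L\le0$, it also gives $Z\subseteq S_L$.

The multiset $(S_i\setminus Z)\uplus(Z\setminus S_i)$ sums to $T$. Apply fixed projections onto the three spaces of $T$, delete zero summands, and call the result $W_i$. Then $W_0=D_{z^0}$, and
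$$|W_i|\le|S_i|-|Z|+2|Z\setminus S_i|\le2J+g,\qquad|W_L|\le2J.$$
A local move changes multiplicities by at most six in total, so $|W_i\setminus W_{i+1}|\le6$.

Lemma 4.6 now supplies assignments with $\operatorname{rank}\Delta\le g$, consecutive distances at most $2(g+6)\le4g$, and $\Delta(z^L)=0$. Lemma 4.7 gives the conclusion. ∎

*Proof of Theorem 4.1.* Every scheme on an escape of climb at most $h(n)$ has polynomial size. A nondeterministic machine can guess the path one edge at a time in polynomial space. By Savitch's theorem, $\mathrm{Escape}_h$ is in PSPACE.

For hardness, take $n=\lceil(C_1|\varphi|)^{1/\varepsilon}\rceil$, where $C_1$ is a large constant depending on $\varepsilon$. The hypothesis of Lemma 4.8 then holds with $h=h(n)$. If $\sigma$ and $\tau$ are connected, the resulting scheme has an escape made of flips. Otherwise, Lemma 4.8 and Observation 3.4 exclude every extended escape of climb at most $h(n)$. ∎

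## 5 Long Escapes and Dead Ends

### 5.1 Plus edges can save exponentially many steps

**Theorem 5.1.** *There are constants $c,C>0$ such that, whenever $h\ge0$ and $n^2\ge C(h+1)\log n$, some scheme $S$ of rank $O((h+1)^4n^{\log_27})$ has the following properties.*

1. *It has an escape made of flips.*
2. *Every extended escape of climb at most $h$ has length at least $2^{cn^2/(h+1)}$.*
3. *It has an escape with $O(h+1)$ plus edges and $O((h+1)n^4)$ flips.*

*Proof.* We use the doubling construction of [7], with flag variables added to keep the formula of linear size. Let $\varphi_0=\neg f_0\vee\neg g_0$, with $\sigma_0=(1,0)$ and $\tau_0=(0,1)$. Obtain $\varphi_i$ from $\varphi_{i-1}$ by adding variables $(u_i,v_i,f_i,g_i)$ and the clauses
$$u_i\Rightarrow v_i,\qquad(v_i\wedge\neg u_i)\Rightarrow g_{i-1},$$
$$f_i\Rightarrow\neg v_i,\qquad f_i\Rightarrow f_{i-1},\qquad g_i\Rightarrow u_i,\qquad g_i\Rightarrow f_{i-1}.$$
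Let $\sigma_i$ and $\tau_i$ both extend $\sigma_{i-1}$, by $(0,0,1,0)$ and $(1,1,0,1)$ respectively.

These assignments are connected, by induction. For $i=0$, pass through $(0,0)$. For $i>0$, clear $f_i$, walk from $\sigma_{i-1}$ to $\tau_{i-1}$, set $v_i$ and then $u_i$, walk back, and set $g_i$.

Every path between a solution with $f_i=1$ and one with $g_i=1$ has length at least $2^i$. This is clear for $i=0$. For $i>0$, both ends have $f_{i-1}=1$. The pair $(u_i,v_i)$ travels between $(0,0)$ and $(1,1)$, so it visits $(0,1)$, where $g_{i-1}=1$. By induction, the parts before and after that visit each have length at least $2^{i-1}$.

Apply Lemma 4.8 to the padded form of $\varphi_k$, where $k=\lfloor c'n^2/(h+1)\rfloor$ for a small constant $c'$. Property 1 follows. All ranks on an escape of climb at most $h$ are $n^{O(1)}$. By Observation 3.4 and Lemma 4.8, an extended escape of that climb has length at least $2^k/n^{O(1)}$. For large $C$, this proves property 2.

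Finally, $\sigma_k$ and $\tau_k$ differ in four variables, which occur in $O(1)$ clauses. Starting from $z^0$, we reach $\Delta=0$ by changing the copies of these variables, the pointers of the copies of these clauses, and $x_*$. That is $O(h+1)$ changes. Every $D_z$ has size $O(n^2)$, so Lemma 4.5 performs each change with at most one plus and $O(n^4)$ flips. ∎

### 5.2 Dead ends near the optimum

Lemma 4.3 holds for an arbitrary tensor $E$. We can therefore apply it to most of $\mathcal M^{(n)}$, even though the rank of that part is unknown.

**Theorem 5.2.** *There is a constant $C$ such that, whenever $h\ge0$ and $n^2\ge C(h+1)\log n$, some scheme $S$ with*
$$R(\mathcal M^{(n)})<|S|\le R(\mathcal M^{(n)})+O((h+1)^4n\log n)$$
*has no extended escape of climb at most $h$.*

*Proof.* Put $t=6h+3$, so that $s\le n/2$ for large $C$. Apply Lemma 4.4 to $Q_1$ to obtain $Z$. Let $S$ consist of $Z$ and a shortest decomposition of $\mathcal M_0$. By (3), $S$ is a scheme, and
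$$|S|=R(\mathcal M_0)+|Z|>R(\mathcal M_0)+|Q_1|\ge R(\mathcal M^{(n)}).$$
The upper bound follows from $R(\mathcal M_0)\le R(\mathcal M^{(n)})$ and $|Z|=O(t^4n\log n)$.

By Lemma 4.3 with $E=\mathcal M_0$, a path of local moves that starts at $S$ and climbs by at most $h$ never has rank below $|S|$. Observation 3.4 extends this to regroupings. ∎

## 6 Conclusion

Within one group of summands sharing a factor, linear algebra decides whether flips can lower the rank. For a whole matrix multiplication scheme over $\mathbb F_2$, the same question is PSPACE-complete. No polynomial-time look-ahead can answer it for all schemes unless P = PSPACE. Likewise, unless NP = PSPACE, the absence of an exit does not always have a short, efficiently checkable certificate.

Plus edges were already known to make the flip graph connected. Theorem 5.1 shows that they also matter when flips suffice: a constant number of them can shorten the way out of a plateau from exponential to polynomial length.

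## 7 Future Work

Our constants are large, and the results say nothing about the sizes $n\le8$ searched in [15]. Three questions seem natural. First, our hard schemes contain one large group sharing a factor, whereas most groups observed in [15] have at most five members. Is $\mathrm{Escape}_0$ still hard when all groups on the plateau have bounded size? Second, Theorem 5.2 places dead ends close to the optimal rank, but we do not know whether exponentially long escapes occur there too. Third, we have not determined how likely a random walk from the naive scheme is to meet either obstruction.
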